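# Receding Horizon Consensus with Held Neighbor States: A Periodic, Renewal or ψ-Mixing Schedule Suits All Linear Agents If and Only If It Is Memoryless

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed receding horizon control (RHC) scheme of Li and Yan, each linear agent plans as though its neighbors stayed where they last reported. We ask when those reports have to arrive. The agents are identical, controllable and unconstrained, and use common weights. If deliveries are independent and identically distributed (i.i.d.) in time, an infinite or sufficiently long horizon gives almost sure and mean square consensus. This holds for all positive delivery probabilities, on every digraph with a spanning tree in which each agent has a neighbor.

The main result is a converse for links that share one stationary schedule. Suppose the schedule is periodic, renewal or ψ-mixing, and is not i.i.d. Then there are two identical, open-loop stable agents whose disagreement under the infinite-horizon law has a positive exponential growth rate, almost surely and for almost every initial condition. If a finite irreducible Markov chain generates such a schedule, these agents also diverge in mean square for all long finite horizons.

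## I. INTRODUCTION

Receding horizon control lets an agent derive a consensus protocol from a local cost. In the scheme of Li and Yan [1], an agent receives the states of its neighbors, treats them as constant over the horizon, and solves a linear quadratic tracking problem. Their analysis assumes that every message arrives. The scheme has an obvious response to a missing message, since it already predicts that neighbors do not move: keep the last value received. This paper asks for which communication schedules that response gives consensus, whatever the agent dynamics.

One line of work studies predictive and optimal consensus with restricted communication. Ferrari-Trecate *et al.* [2] treat single and double integrators on time-varying graphs. Zhan *et al.* [3] use self-triggered exchanges of predicted trajectories. Noroozi [4] allows several steps between exchanges, using terminal constraints and a selection rule. The closest work is by Jiao *et al.* [5]. Their agents track a periodically sampled neighborhood average with a discounted cost, and reach consensus for every sampling period. That result concerns single integrators on undirected graphs.

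A second line studies random losses. For a given agent model, [6], [7] give conditions for the existence of a mean square consensus protocol, and [6] covers Markovian channels. In optimization, averaged iterations tolerate updates that are independent in time [8]–[10], and the weights in our Lyapunov function follow that literature. It is also known that periodic sample-and-hold can destroy passivity [11]. In queueing theory, Poisson arrivals see time averages [12], and converses exist for certain Markovian systems [13].

To our knowledge, it has not been shown that independence in time is *necessary* for a consensus scheme to work for all agents. We make two contributions, for identical unconstrained agents with common weights.

- Under i.i.d. deliveries and the standing graph assumptions, the infinite-horizon scheme has no critical loss probability, however unstable the agents are. For each fixed network, consensus persists for long finite horizons.
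- For a stationary ergodic schedule shared by all links, we derive identities whose failure makes some pair of stable agents diverge at infinite horizon. For periodic, renewal and ψ-mixing schedules, we prove that these identities force independence.

Thus losing 99% of the packets independently never prevents consensus at infinite horizon. Losing 1% on a two-state Markov channel with any nonzero correlation destabilizes some agents.

Section II formulates the problem, and Section III gives the protocol. Section IV contains the main results. Section V works out two examples, and Section VI concludes.

*Notation.* We write $\|x\|_P^2=x^{\rm T}Px$. A matrix is Schur if its eigenvalues lie in the open unit disk. The norm $\|G\|_\infty$ is the maximum of $\|G(z)\|$ over $|z|=1$. The $a$-th unit vector is $\mathbf e_a$. Probability and expectation are $\mathbb P$ and $\mathbb E$. Juxtaposition of maps means composition.

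## II. Problem Formulation

There are $M$ agents
$$x_i(k+1)=Ax_i(k)+Bu_i(k),\tag{1}$$
where $(A,B)$ is real and controllable. Agent $i$ listens to a nonempty set $\mathcal N_i$ of other agents. The digraph contains a spanning tree, so information from some agent can reach all the others. Put $w_{ij}=1/|\mathcal N_i|$ for $j\in\mathcal N_i$, and $w_{ij}=0$ otherwise.

Let $\gamma_{ij}(k)\in\{0,1\}$ indicate that $x_j(k)$ is delivered to agent $i$. This agent stores
$$\hat x_{ij}(k)=\gamma_{ij}(k)x_j(k)+(1-\gamma_{ij}(k))\hat x_{ij}(k-1).\tag{2}$$
An initial condition is a deterministic choice of all $x_i(0)$ and $\hat x_{ij}(-1)$.

**Definition 1.** A *schedule* is a stationary ergodic $\{0,1\}$-valued process $(\gamma_k)_{k\in\mathbb Z}$ with $p=\mathbb P(\gamma_0=1)>0$. It is applied by setting $\gamma_{ij}(k)=\gamma_k$ on every link. It is

- *periodic* if it is a uniformly random shift of a periodic sequence;
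- *renewal* if, given $\gamma_0=1$, the gaps between consecutive deliveries are i.i.d.;
- *ψ-mixing* if there are numbers $\psi(D)\to0$ such that, for all large $D$,
$$|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le\psi(D)\mathbb P(E)\mathbb P(E')$$
whenever $E$ depends on $(\gamma_k)_{k\le0}$ and $E'$ on $(\gamma_k)_{k\ge D}$.

Every function of a stationary, irreducible, aperiodic finite Markov chain is ψ-mixing [14]. This includes the usual Gilbert–Elliott channels.

The next definition refers to the infinite-horizon protocol of Section III.

**Definition 2.** A schedule is *safe* if $x_i(k)-x_j(k)\to0$ almost surely (a.s.) for all $i,j$, for every agent model, choice of weights, digraph as above and initial condition.

It is *destabilizing* if there are a controllable pair $(A,B)$ with $A$ Schur and weights $Q,R>0$ such that two agents listening to each other satisfy
$$\limsup_{k\to\infty}\frac1k\log\|x_1(k)-x_2(k)\|>0\quad\text{a.s.}$$
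for Lebesgue-almost every initial condition.

## III. Distributed RHC Protocol with Held States

### A. The RHC Scheme

Fix positive definite matrices $Q,R,Q_f$ and a horizon $N$.

**Problem 1.** At time $k$, agent $i$ minimizes
$$\sum_{t=0}^{N-1}\Big(|\mathcal N_i|\,\|v_t\|_R^2+\sum_{j\in\mathcal N_i}\|\xi_t-\hat x_{ij}(k)\|_Q^2\Big)+\sum_{j\in\mathcal N_i}\|\xi_N-\hat x_{ij}(k)\|_{Q_f}^2$$
subject to $\xi_{t+1}=A\xi_t+Bv_t$ and $\xi_0=x_i(k)$. It applies $u_i(k)=v_0$.

With perfect delivery this is Problem 1 of [1], with common state weights and the input normalization used there.

### B. The Explicit Protocol

Put $P_1=S_1=Q_f$, $H_N=R+B^{\rm T}P_NB$ and
$$\begin{aligned}K_N&=H_N^{-1}B^{\rm T}P_NA,&\quad P_{N+1}&=Q+(A-BK_N)^{\rm T}P_NA,\\ F_N&=H_N^{-1}B^{\rm T}S_N,&\quad S_{N+1}&=Q+(A-BK_N)^{\rm T}S_N.\end{aligned}$$
Dynamic programming gives, as in [1, Theorem 1],
$$u_i(k)=-K_Nx_i(k)+F_Nr_i(k),\qquad r_i(k)=\sum_jw_{ij}\hat x_{ij}(k).\tag{3}$$

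By standard linear quadratic theory [15], $P_N$ converges to the stabilizing solution $P>0$ of the algebraic Riccati equation. Hence $H_N\to H$ and $K_N\to K$, where $A_c=A-BK$ is Schur. It follows that
$$S_N\to S=(I-A_c^{\rm T})^{-1}Q,\qquad F_N\to F=H^{-1}B^{\rm T}S.$$
The *infinite-horizon protocol*, denoted $N=\infty$, is (3) with gains $K,F$. Any finite horizon produces it if $Q_f=P$ and the terminal targets are replaced by $P^{-1}S\hat x_{ij}(k)$.

Let $\mathcal K=\ker(A-I)$. Induction gives $P_Nc=S_Nc$ for $c\in\mathcal K$, so
$$K_Nc=F_Nc\qquad(c\in\mathcal K,\ 1\le N\le\infty).\tag{4}$$

The following energy balance is a consequence of the classical completion of squares.

**Lemma 1.** Let $u=-Kx+Fr$ and $x^+=Ax+Bu$. Then
$$\|x^+\|_P^2-\|x\|_P^2=\|r\|_Q^2-\|x\|_Q^2-\|u\|_R^2-\delta(r),$$
where $\delta(r)\ge\alpha\operatorname{dist}(r,\mathcal K)^2$ for some constant $\alpha>0$.

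*Proof.* The Riccati equation gives
$$\|x^+\|_P^2-\|x\|_P^2+\|x\|_Q^2+\|u\|_R^2=\|u+Kx\|_H^2=\|Fr\|_H^2.$$
So the identity holds with $\delta(r)=\|r\|_Q^2-\|Fr\|_H^2$.

At the equilibrium $\bar x=(I-A_c)^{-1}BFr$, with input $\bar u$, it reads $\|\bar x\|_Q^2+\|\bar u\|_R^2=\|Fr\|_H^2$. Also $r^{\rm T}Q\bar x=r^{\rm T}S^{\rm T}BFr=\|Fr\|_H^2$. Therefore
$$\delta(r)=\|r-\bar x\|_Q^2+\|\bar u\|_R^2.$$
This nonnegative quadratic form vanishes only if $r=\bar x$ and $\bar u=0$, which implies $r\in\mathcal K$. ∎

## IV. Consensus Analysis

We first treat independent deliveries. We then derive a necessary condition for an arbitrary schedule to be safe, and solve it for the three classes of Definition 1.

### A. A Sufficient Condition

Here different links may have different delivery probabilities, and may be correlated with one another.

**Theorem 1.** Suppose the vectors $(\gamma_{ij}(k))_{i,j}$ are i.i.d. in $k$, with $p_{ij}=\mathbb P(\gamma_{ij}(k)=1)>0$ on every link. There is a finite $N_0$, depending on the agents, weights, graph and delivery law, with the following property. For $N_0\le N\le\infty$ and every initial condition, all $x_i(k)$ converge to one random vector in $\mathcal K$, a.s. and exponentially in mean square.

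*Proof.* Let $Z(k)$ collect all $x_i(k)$ and $\hat x_{ij}(k-1)$. Then $Z(k+1)=\Phi_kZ(k)$ with i.i.d. matrices $\Phi_k$. Let $\mathcal C$ be the subspace on which all components of $Z$ equal one vector of $\mathcal K$. By (4), every $\Phi_k$ fixes $\mathcal C$ pointwise, for every $N$.

We use the following fact [16, Ch. 3]. For i.i.d. matrices from a finite set, mean square convergence of all solutions to zero is equivalent to $\mathbb E[\Phi_k\otimes\Phi_k]$ being Schur, and the convergence is then exponential.

Take $N=\infty$ first. Independence gives
$$\mathbb E\|\hat x_{ij}(k)\|_Q^2=p_{ij}\mathbb E\|x_j(k)\|_Q^2+(1-p_{ij})\mathbb E\|\hat x_{ij}(k-1)\|_Q^2.\tag{5}$$
Define
$$V_i(k)=\|x_i(k)\|_P^2+\sum_{j\in\mathcal N_i}w_{ij}\frac{1-p_{ij}}{p_{ij}}\|\hat x_{ij}(k-1)\|_Q^2,$$
$$\Delta_i=\|u_i\|_R^2+\delta(r_i)+\sum_jw_{ij}\|\hat x_{ij}-r_i\|_Q^2.$$
Since $\|r_i\|_Q^2=\sum_jw_{ij}(\|\hat x_{ij}\|_Q^2-\|\hat x_{ij}-r_i\|_Q^2)$, Lemma 1 and (5) yield
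$$\mathbb E[V_i(k+1)-V_i(k)]=\mathbb E\Big[\sum_jw_{ij}\|x_j(k)\|_Q^2-\|x_i(k)\|_Q^2-\Delta_i(k)\Big].\tag{6}$$

Call an agent a *root* if its information can reach every agent. The roots listen only to roots, and their block of $[w_{ij}]$ is stochastic and irreducible. Summing (6) against its positive stationary vector shows that $\sum_k\mathbb E\Delta_i(k)<\infty$ for every root. For root agents we obtain the following limits in mean square.

1. The quantities $u_i$, $\operatorname{dist}(r_i,\mathcal K)$ and $\hat x_{ij}-r_i$ tend to zero.
2. With probability $p_{ij}$, independently of $Z(k)$, we have $\hat x_{ij}(k)=x_j(k)$. Every root is a neighbor of a root, so $\operatorname{dist}(x_j,\mathcal K)\to0$.
3. By (4), $K(x_i-r_i)\to0$. The map $K$ is injective on $\mathcal K$, since $A_c$ is Schur. Hence $x_i-r_i\to0$.
4. For $j\in\mathcal N_i$ we have $p_{ij}\mathbb E\|x_i-x_j\|^2\le\mathbb E\|x_i-\hat x_{ij}\|^2\to0$. Also $x_i(k+1)-x_i(k)=(A-I)x_i+Bu_i\to0$.

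Thus the root subsystem is mean square stable modulo its consensus subspace.

Next set all variables of the roots to zero. The block $W'$ of $[w_{ij}]$ belonging to the other agents is Schur. Summing (6) with the positive weights $\mathbf 1^{\rm T}(I-W')^{-1}$ gives $\sum_k\mathbb E\|x_i(k)\|_Q^2<\infty$. By (5), the stored values also tend to zero in mean square.

The system induced on the quotient by $\mathcal C$ is therefore block triangular, and both diagonal blocks are exponentially mean square stable. Variation of constants and independence show that the whole quotient system is too. Its matrices depend continuously on the gains, so the Schur criterion persists for large finite $N$.

Finally, $\|Z(k+1)-Z(k)\|$ is at most a constant times $\operatorname{dist}(Z(k),\mathcal C)$. The increments thus decay geometrically in $L^2$, and $Z(k)$ converges to a point of $\mathcal C$ in both stated senses. ∎

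*Remark 1.* The agents agree on a rest point, which is the origin if $1$ is not an eigenvalue of $A$. Each agent always feeds back its own absolute state. Theorem 1 therefore does not conflict with loss thresholds for relative-state protocols such as those in [6].

### B. A Necessary Condition for General Schedules

For a schedule, let
$$\nu(s)=\min\{k\ge s:\gamma_k=1\},\qquad \mu(k)=\max\{s\le k:\gamma_s=1\}.$$
Both are a.s. finite. Given a periodic sequence of positive integers $(d_l)_{l\in\mathbb Z}$, put
$$f_l(s)=\nu(s+d_l),\qquad b_l(k)=\mu(k)-d_l,$$
$$\mathcal F_l=\bigcap_{j\ge0}f_lf_{l-1}\cdots f_{l-j}(\mathbb Z),\qquad \mathcal S_l=\bigcap_{j\ge1}b_{l+1}\cdots b_{l+j}(\mathbb Z).$$

To interpret these sets, imagine a chain of relays. Relay $l$ delays its input by $d_l$, then samples and holds it. The set $\mathcal F_l$ contains the times at which a jump from arbitrarily far upstream can leave relay $l$. The set $\mathcal S_l$ contains the times at which the output of relay $l$ is passed arbitrarily far downstream.

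**Theorem 2.** If a schedule is not destabilizing, then for every periodic $(d_l)$ with $d_1\ge2$,
$$\mathbb P(0\in\mathcal F_0,\ 0\in\mathcal S_0)=\mathbb P(0\in\mathcal F_0,\ -1\in\mathcal S_0).\tag{7}$$

The proof needs two known facts and three lemmas.

First, let $\Phi_k(\varepsilon)=\Phi(\gamma_k;\varepsilon)$ be square matrices that are polynomial in $\varepsilon\in\mathbb C$. For any submultiplicative norm, their top Lyapunov exponent is
$$\lambda(\varepsilon)=\inf_{t\ge1}\frac1t\,\mathbb E\log\|\Phi_t(\varepsilon)\cdots\Phi_1(\varepsilon)\|.\tag{8}$$
It is the a.s. exponential growth rate of the product [17]. It is subharmonic in $\varepsilon$, being a decreasing limit of subharmonic functions along $t=2^j$. The use of this property to obtain lower bounds goes back to Herman [18]; see also [19].

Second, apply the two-constants theorem [20, Sec. 4.3] to a disk of radius $\varrho$ slit along $[\varrho/2,\varrho]$. It gives an absolute constant $\omega\in(0,1)$ such that every subharmonic $v$ on $\mathbb C$ satisfies
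$$v(0)\le\omega\sup_{[\varrho/2,\varrho]}v+(1-\omega)\sup_{|\varepsilon|\le\varrho}v.\tag{9}$$

The *hold loop* of a triple $(A_0,B_0,C_0)$ is the system
$$y(k)=\gamma_kC_0\xi(k)+(1-\gamma_k)y(k-1),\qquad \xi(k+1)=A_0\xi(k)+B_0y(k),$$
with state $(\xi(k),y(k-1))$. For two agents with $N=\infty$, the variables $e=x_1-x_2$ and $y=F(\hat x_{12}-\hat x_{21})$ obey the hold loop of $(A_c,B,-F)$. The first lemma shows that RHC can imitate an unstable hold loop around any strictly contractive finite impulse response filter.

**Lemma 2.** Let $A_0$ be nilpotent, $(A_0,B_0)$ controllable, and $T(z)=C_0(zI-A_0)^{-1}B_0$ square with $\|T\|_\infty<1$. If the hold loop of this real triple has a positive exponent, the schedule is destabilizing.

*Proof. Step 1: inverse optimality.* Suppose $A_c$ is Schur, $(A_c,B)$ is controllable, $Q>0$, and $G(z)=(zI-A_c)^{-1}B$ satisfies $\|Q^{1/2}G\|_\infty<1$. The strict bounded real lemma [21] provides $P\ge0$ such that
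$$R:=I-B^{\rm T}PB>0,\qquad P=Q+A_c^{\rm T}PA_c+A_c^{\rm T}PBR^{-1}B^{\rm T}PA_c,$$
and such that $A:=A_c+BK$ is Schur, where $K=R^{-1}B^{\rm T}PA_c$.

Then $R+B^{\rm T}PB=I$, $B^{\rm T}PA=K$ and $P=Q+A_c^{\rm T}PA$. So $P$ is the stabilizing Riccati solution for $(A,B,Q,R)$. The pair $(A,B)$ is controllable. Its infinite-horizon protocol has closed-loop matrix $A_c$ and gain $F=G(1)^{\rm T}Q$.

*Step 2: a family of agents.* Choose $\beta$ with $\|T\|_\infty<\beta<1$. For small $\eta>0$, define $(A_c,B)$ by
$$\xi^+=A_0\xi+B_0(y-\eta\xi'),\qquad \xi'^+=(1-\eta)\xi'+y,\qquad \xi''^+=(1-\eta^2)\xi''+y.$$
Put
$$C=[-\beta^{-1}C_0,\ 0,\ \beta\eta^2I],\qquad Q=C^{\rm T}C+\eta^5I,$$
$$\chi_1=\frac{z-1}{z-1+\eta},\qquad\chi_2=\frac{\eta^2}{z-1+\eta^2}.$$
The three blocks of $G$ are $\chi_1(zI-A_0)^{-1}B_0$, $(z-1+\eta)^{-1}I$ and $(z-1+\eta^2)^{-1}I$.

Consider a constant linear relation among the rows of $G$. The pole at $1-\eta^2$ excludes the third block, and the value at $z=1$ then excludes the second. Controllability of $(A_0,B_0)$ excludes the first. Hence $(A_c,B)$ is controllable.

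On the unit circle, $|z-1+a|^2=a^2+(1-a)|z-1|^2$ for real $a$. Thus $|\chi_1|\le(1-\eta)^{-1/2}$ and $|\chi_2|\le1$. Moreover, $|\chi_1|\le\sqrt\eta$ when $|z-1|\le\eta^{3/2}$, and $|\chi_2|=O(\sqrt\eta)$ otherwise. So $|\chi_1|+|\chi_2|\le1+o(1)$ uniformly.

Since $CG=-\beta^{-1}\chi_1T+\beta\chi_2I$ and $\|G\|_\infty=O(\eta^{-2})$, we get $\|Q^{1/2}G\|_\infty<1$ for small $\eta$. Step 1 applies. Using $CG(1)=\beta I$, it gives
$$F=[-C_0,\ \eta^4I,\ (\beta^2\eta^2+\eta^3)I].$$

*Step 3: divergence.* The hold loop of $(A_c,B,-F)$ is polynomial in $\eta$. At $\eta=0$, its variables $(\xi,y)$ obey the given hold loop, so its exponent satisfies $\lambda(0)>0$. If $\lambda(\eta)\le0$ for all small $\eta>0$, then (9) and upper semicontinuity would give $\lambda(0)\le(1-\omega)\lambda(0)$. Hence $\lambda(\eta)>0$ for some $\eta$ admitted by Step 2.

Fix a realization with this growth rate. The initial conditions for which $\limsup k^{-1}\log\|e(k)\|\le0$ form a subspace. The same bound then holds for $y(k)$, which is either $y(-1)$ or a present or past value of $-Fe$. Since $F$ is onto, $(e(0),y(-1))$ is arbitrary, so the subspace is proper. Fubini's theorem finishes the proof. ∎

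For the second lemma, suppose that $\Phi_k(\varepsilon)$ has real coefficients and that every row of $\Phi_k(0)$ is a unit vector. Say row $a$ is $\mathbf e_{\phi_k(a)}^{\rm T}$, so that at $\varepsilon=0$ the system only copies coordinates.

Call $(\phi_k(a),k-1)$ the *parent* of $(a,k)$. Call $(a,k)$ *immortal* if it has descendants at every later time. Write $a\sim_kb$ if $(a,k)$ and $(b,k)$ have a common ancestor. Define the bounded stationary sequence
$$X_k=\sum_{a:\,(a,k)\text{ immortal}}\ \ \sum_{b\,\sim_{k-1}\,\phi_k(a)}\Phi_k'(0)_{ab}.$$
Its mean plays the role of a derivative of exponents. Under uniform cone conditions such derivatives are classical [22]. Here the time needed for ancestries to merge may be unbounded, so we argue directly.

**Lemma 3.** If $\bar X=\mathbb EX_0\ne0$, there are arbitrarily small real $\varepsilon\ne0$ with $\lambda(\varepsilon)>0$.

*Proof.* Write $\Pi_{t,k}(\varepsilon)=\Phi_t(\varepsilon)\cdots\Phi_{k+1}(\varepsilon)$ and $\Pi_{t,k}=\Pi_{t,k}(0)$. The rank of $\Pi_{t,k}$ counts the coordinates at time $k$ that have descendants at time $t$.

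Let $\kappa\ge1$ be the least rank that any such product takes with positive probability. Almost surely no product has smaller rank. By ergodicity, a block of rank $\kappa$ eventually occurs, so
$$\theta_j:=\mathbb P(\operatorname{rank}\Pi_{j,0}>\kappa)\to0.$$

Let $v(\varepsilon)$ be the top exponent of the exterior powers $\Lambda^\kappa\Phi_k(\varepsilon)$. It is subharmonic, and $v\le\kappa\lambda$. We use the maximum absolute row sum as norm. The matrix $\Lambda^\kappa\Pi_{t,0}$ is nonzero, and its rows are zero or signed unit vectors. Hence $v(0)=0$.

Fix $t$ and a row of $\Lambda^\kappa\Pi_{t,0}(\varepsilon)$. If the row vanishes at $0$, its norm is $O_t(|\varepsilon|)$. Otherwise it equals a signed unit vector $\varpi$ at $0$. Its $\kappa$ indices then have distinct ancestors $a_1(k),\dots,a_\kappa(k)$ at each time $0\le k\le t$. Its derivative at $0$ is $\sum_{k=1}^tY_k$, where
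$$Y_k=\sum_{s=1}^\kappa\sum_b\Phi_k'(0)_{a_s(k),b}\,\big(\mathbf e_{a_1(k-1)}\wedge\dots\wedge\mathbf e_b\wedge\dots\wedge\mathbf e_{a_\kappa(k-1)}\big)^{\rm T}\Lambda^\kappa\Pi_{k-1,0}$$
and $\mathbf e_b$ occupies position $s$. There is a constant $c_0$, independent of $t$, with $\|Y_k\|_1\le c_0$ and $|X_k|\le c_0$.

Call $k$ *good* if both $\Pi_{t,k}$ and $\Pi_{k-1,0}$ have rank $\kappa$. Because ranks cannot fall further, a good $k$ has two properties.

- The $a_s(k)$ are exactly the immortal coordinates at time $k$.
- Each $(b,k-1)$ shares its time-$0$ ancestor with exactly one $a_s(k-1)$, and this is the only $s$ with $b\sim_{k-1}a_s(k-1)$.

The vector in the $(s,b)$ term of $Y_k$ is therefore $\varpi$ if $b\sim_{k-1}a_s(k-1)$. Otherwise it has a repeated factor and vanishes. So $Y_k=X_k\varpi$ for good $k$.

Let $\beta_t$ count the $k\in\{1,\dots,t\}$ that are not good. For small complex $\varepsilon$, uniformly over almost all realizations,
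$$\log\|\Lambda^\kappa\Pi_{t,0}(\varepsilon)\|\le(\operatorname{Re}\varepsilon)\sum_{k=1}^tX_k+2c_0\beta_t|\varepsilon|+O_t(|\varepsilon|^2).$$
Here $\mathbb E\beta_t\le2\sum_{j<t}\theta_j=o(t)$. Apply (8), let $\varepsilon\to0$, and then let $t\to\infty$. This gives
$$v(\varepsilon)-\bar X\operatorname{Re}\varepsilon\le o(|\varepsilon|).$$

Replacing $\varepsilon$ by $-\varepsilon$ if necessary, assume $\bar X>0$. If $\lambda\le0$ for all small $\varepsilon>0$, then $v\le0$ there. Applying (9) to $v-\bar X\operatorname{Re}\varepsilon$ gives $0\le-\omega\bar X\varrho/2+o(\varrho)$, a contradiction. ∎

The third lemma describes $\mathcal F_l$ and $\mathcal S_l$. Both $b_l(k)\ge s$ and $k\ge f_l(s)$ say that $[s+d_l,k]$ contains a delivery. Iterating this equivalence for $\Psi=f_j\cdots f_i$ and $\Psi^*=b_i\cdots b_j$ gives
$$\begin{aligned}\Psi^*(k)=s&\iff\Psi(s)\le k<\Psi(s+1),\\ \Psi(s)=k&\iff\Psi^*(k-1)<s\le\Psi^*(k).\end{aligned}\tag{10}$$

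**Lemma 4.** The following hold.

(a) We have $k\in\mathcal F_l$ if and only if every $b_{l-j}\cdots b_l$ takes different values at $k-1$ and $k$. This event depends only on $(\gamma_s)_{s\le k}$, and it implies $\gamma_k=1$.

(b) The event $k\in\mathcal S_l$ depends only on $(\gamma_s)_{s\ge k+d_{l+1}}$, and it implies $\gamma_{k+d_{l+1}}=1$.

(c) Both events have positive probability.

(d) Almost surely, $f_l:\mathcal F_{l-1}\to\mathcal F_l$ and $b_l:\mathcal S_l\to\mathcal S_{l-1}$ are bijections.

*Proof.* Part (a) follows from the second line of (10). By the first line, $k\in\mathcal S_l$ if and only if every $f_{l+j}\cdots f_{l+1}$ takes different values at $k$ and $k+1$. This gives (b).

For (c), let $f$ be the forward composition over one period, ending with $f_l$. It is nondecreasing, and $f(s)>s$. The set $f^j(\mathbb Z)$ is unbounded below and is mapped into itself by $f$. The orbit of a negative element first becomes nonnegative inside $[0,f(0)]$. The decreasing sets $f^j(\mathbb Z)$ thus all meet this finite interval, so $\mathcal F_l\ne\emptyset$. Stationarity gives $\mathbb P(k\in\mathcal F_l)>0$. The argument for $\mathcal S_l$ is the mirror image.

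For (d), the maps have finite fibers, so they commute with decreasing intersections. Hence they are onto. By stationarity,
$$\mathbb P(0\in\mathcal F_{l-1})=\mathbb E\,\#\{s\in\mathcal F_{l-1}:f_l(s)=0\}\ge\mathbb P(0\in\mathcal F_l).$$
Periodicity in $l$ forces equality, so $f_l$ is a.s. injective on $\mathcal F_{l-1}$. The same count applies to $b_l$. ∎

*Proof of Theorem 2.* Let $m$ be twice a period of $(d_l)$, and index $m$ channels modulo $m$. Let $T_\varepsilon(z)$ be $1-3\varepsilon^2$ times the matrix whose only nonzero entries are

- $z^{-d_l}$ in position $(l,l-1)$, for $l\ne1$;
- $z^{-d_1}\big(1+\varepsilon(z^{-1}-z)\big)$ in position $(1,0)$.

It is strictly proper because $d_1\ge2$. For small real $\varepsilon\ne0$,
$$\|T_\varepsilon\|_\infty=(1-3\varepsilon^2)\sqrt{1+4\varepsilon^2}<1.$$
Realize it by a shift register of length $L=1+\max_ld_l$. Restrict its hold loop to the invariant subspace where the held value equals the newest register entry. This gives a recursion for $(y(k),\dots,y(k-L+1))$ with polynomial matrices $\Phi_k(\varepsilon)$.

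At $\varepsilon=0$, the variable $y_l(k)$ is a copy of $y_{l-1}(k-d_l)$ if $\gamma_k=1$, and of $y_l(k-1)$ otherwise. Its ancestry therefore enters channel $l-1$ at time $b_l(k)$.

Put $s=k-d_1$. The matrix $\Phi_k'(0)$ vanishes if $\gamma_k=0$. If $\gamma_k=1$, its only nonzero row is that of $y_1(k)$, whose parent is $y_0(s)$. This row has $+1$ at $y_0(s-1)$ and $-1$ at $y_0(s+1)$. It remains to identify immortality and common ancestry.

Suppose $\gamma_k=1$. The variables copied from $y_1(k)$, including itself, are the $y_j(t)$ with $j\ge1$ and $b_1\cdots b_j(t)=s$. There are finitely many for each $j$. Together with Lemma 4(b), this shows that
$$\gamma_k=1\text{ and }y_1(k)\text{ is immortal}\iff s\in\mathcal S_0.$$

Next, let $b=b_{1-m/2}\cdots b_0$, so that one turn around the channels is $b^2$. The variables $y_0(s-1)$ and $y_0(s)$ have a common ancestor exactly when $b^{2i}(s)=b^{2j}(s-1)$ for some $i,j$. Since $b$ is nondecreasing and $b(t)<t$,
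$$b^{2j+2}(s)<b^{2j+1}(s)\le b^{2j}(s-1)\le b^{2j}(s).$$
This forces $i=j$. By Lemma 4(a), a common ancestor exists exactly when $s\notin\mathcal F_0$.

Consequently
$$X_k=\mathbf 1\{s\in\mathcal S_0\}\big(\mathbf 1\{s\notin\mathcal F_0\}-\mathbf 1\{s+1\notin\mathcal F_0\}\big).$$
By stationarity, $\bar X$ is the right side of (7) minus the left side. If (7) fails, Lemma 3 gives a small real $\varepsilon\ne0$ for which the hold loop of $T_\varepsilon$ has a positive exponent. By Lemma 2, the schedule is destabilizing. ∎

### C. The Necessary and Sufficient Condition

**Theorem 3.** A periodic, renewal or ψ-mixing schedule is safe if it is i.i.d., and destabilizing otherwise.

*Proof.* Theorem 1 gives the first assertion. By Theorem 2, it remains to show that the identities (7) imply independence.

*Periodic schedules.* Let all $d_l$ equal one multiple $d\ge2$ of the period. Then $\mathcal F_0$ and $\mathcal S_0$ both equal the set of delivery times. Identity (7) says that every delivery is immediately preceded by a delivery. Hence $\gamma\equiv1$.

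*Renewal schedules.* Put $\rho_j=\mathbb P(\gamma_j=1\mid\gamma_0=1)$, and take $d_l\equiv d\ge2$. The past and future of a delivery are conditionally independent. So Lemma 4(a),(b) gives, for $g\in\{0,-1\}$,
$$\mathbb P(0\in\mathcal F_0,\ g\in\mathcal S_0)=\mathbb P(0\in\mathcal F_0)\,\rho_{d+g}\,\mathbb P(0\in\mathcal S_0)/p.$$
By (7) and Lemma 4(c), $\rho_d=\rho_{d-1}$. Thus $\rho_j$ is constant for $j\ge1$, and by ergodicity the constant is $p$. Any $j$ distinct times are then all delivery times with probability $p^j$, which is independence.

*ψ-mixing schedules.* We show that a certain family of waiting strategies cannot change the mean time to the next delivery, and then that this forces independence.

*Step 1: waiting times.* Put $\tau(s)=\nu(s)-s$ and $\bar\tau=\mathbb E\tau(0)$. Call a finite random time $\sigma\ge0$ *predictable* if each event $\{\sigma=k\}$ depends only on $(\gamma_s)_{s<k}$. If $\sigma$ is predictable, so are $\sigma+1$ and $\nu(\sigma)+1$.

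Choose $D_0$ with $\psi(D_0)\le1/2$. Testing the times $\sigma-1+iD_0$ in succession gives $\mathbb P(\tau(\sigma)\ge jD_0)\le(1-p/2)^j$. Hence $\mathbb E\tau(\sigma)^2$ is bounded over all predictable $\sigma$. Conditioning on $\sigma$ also gives
$$\mathbb E\tau(\sigma+D)\to\bar\tau\qquad(D\to\infty).\tag{11}$$

*Step 2: a consequence of (7).* For positive integers $a=(a_1,\dots,a_q)$, define
$$k_0=\nu(0),\qquad k_i=\nu(k_{i-1}+a_i),\qquad J(a)=\mathbb Ek_q.$$
We claim that whenever $a_i\ge2$,
$$J(a+\mathbf e_i)-J(a)=J(a)-J(a-\mathbf e_i).\tag{12}$$

Let $(d_l)$ repeat the word $(D,a_1,\dots,a_q)$, indexed so that $d_1=a_i$. With $j=q-i+1$, we have $d_{1-i}=d_{j+1}=D$. Put $\Theta=f_0\cdots f_{2-i}\,\nu$, meaning $\Theta=\nu$ if $i=1$, and put $\Psi=f_j\cdots f_1$. Neither map depends on $D$.

Let $g\in\{0,-1\}$. By Lemma 4(d) and (10), the event $\{0\in\mathcal F_0,\ g\in\mathcal S_0\}$ is a.s. the disjoint union over $s\le0<t$ of
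$$\{s-D\in\mathcal F_{-i}\}\cap\{\Theta(s)=0,\ \Psi(g)\le t<\Psi(g+1)\}\cap\{t\in\mathcal S_j\}.$$
These three events depend on the schedule in $(-\infty,s-D]$, $[s,t]$ and $[t+D,\infty)$, respectively. For large $D$, their joint probability is therefore the product of their probabilities, up to a factor between $(1-\psi(D))^2$ and $(1+\psi(D))^2$.

The two outer probabilities are positive and do not depend on $s,t,g$. By stationarity, the middle probabilities sum to
$$\mathbb E\big[\Psi(\Theta(0)+g+1)-\Psi(\Theta(0)+g)\big]=J(a+(g+1)\mathbf e_i)-J(a+g\mathbf e_i).$$
Cancel the outer probabilities in (7) and let $D\to\infty$. This proves (12).

Now $J(a)-\sum_ia_i$ is a sum of $q+1$ mean waiting times at predictable times, so it is bounded in $a$. By (12) it is affine in each $a_i$. Hence it depends only on $q$. Subtracting its values for $q$ and $q-1$ shows that $\mathbb E\tau(k_{q-1}+a_q)$ does not depend on $a$. By (11), it equals $\bar\tau$.

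Let $\mathcal T$ be the family of times generated from $0$ by the operations $\sigma\mapsto\sigma+1$ and $\sigma\mapsto\nu(\sigma)+1$. Each is constant, or has the form $k_{q-1}+a_q$ after a deterministic shift of the time origin. We have shown that
$$\mathbb E\tau(\sigma)=\bar\tau\qquad(\sigma\in\mathcal T).\tag{13}$$

*Step 3: independence.* For a measurable function $\varphi$ of a one-sided binary sequence, write $\varphi(s)=\varphi(\gamma_s,\gamma_{s+1},\dots)$. Let $\mathcal H$ be the linear space of those $\varphi$ for which

- $\mathbb E\varphi(\sigma)^2$ is bounded over predictable $\sigma$, and
- $\mathbb E\varphi(\sigma)=0$ for all $\sigma\in\mathcal T$.

By (13), $\tau-\bar\tau\in\mathcal H$. Define
$$(\mathsf S\varphi)(s)=\varphi(s+1),\qquad(\mathsf L\varphi)(s)=\varphi(\nu(s)+1),\qquad(\mathsf G\varphi)(s)=\gamma_s\varphi(s+1).$$
The operators $\mathsf S$ and $\mathsf L$ preserve $\mathcal H$. We show that $\mathsf G$ does too. It clearly preserves the moment bound. Checking the cases $\gamma_s=0$ and $\gamma_s=1$ gives
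$$\mathsf G(I-\mathsf L)=(I-\mathsf S)\mathsf L.$$
For $\varphi\in\mathcal H$, put $\varphi_t=t^{-1}\sum_{i=1}^t\mathsf L^i\varphi$. Then $\varphi-\varphi_t\in(I-\mathsf L)\mathcal H$, so $\mathsf G(\varphi-\varphi_t)\in\mathcal H$.

The value $\varphi_t(s)$ is the average of $\varphi(k+1)$ over the first $t$ deliveries $k\ge s$. By the ergodic theorem, a.s. it converges for every $s$ to the constant $\mathbb E[\gamma_0\varphi(1)]/p$. At predictable times, the moment bound gives convergence in $L^1$ as well. The constant is zero, because $\mathbb E\varphi_t(0)=0$. Hence for $\sigma\in\mathcal T$,
$$\mathbb E(\mathsf G\varphi)(\sigma)=\mathbb E[\gamma_\sigma\varphi_t(\sigma+1)]\to0.$$
So $\mathsf G\varphi\in\mathcal H$.

Finally, $\tau(s)=(1-\gamma_s)(1+\tau(s+1))$. Therefore
$$\big((I-\mathsf S+\mathsf G)(\tau-\bar\tau)\big)(s)=1-(1+\bar\tau)\gamma_s.$$
This function belongs to $\mathcal H$. Its mean is zero, so $p(1+\bar\tau)=1$, and $s\mapsto\gamma_s-p$ belongs to $\mathcal H$. Applying products of $\mathsf S$ and $\mathsf G$ to it gives
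$$\mathbb E[\gamma_{s_1}\cdots\gamma_{s_j}(\gamma_s-p)]=0\qquad(0\le s_1<\dots<s_j<s).$$
By induction, every product of $j$ distinct $\gamma_s$ has mean $p^j$. The schedule is i.i.d. ∎

For finite-state channels, the instability extends to finite horizons.

**Corollary 1.** Let a destabilizing schedule be a function of a stationary irreducible finite Markov chain, and take the two agents of Definition 2. For every $Q_f>0$ and all sufficiently large finite $N$, some initial condition makes $\mathbb E\|x_1(k)-x_2(k)\|^2$ unbounded.

*Proof.* Put $e=x_1-x_2$ and $\hat e=\hat x_{21}-\hat x_{12}$. The pair $(e(k),\hat e(k-1))$ obeys a Markov jump linear system. The growth factor of its second moments is the spectral radius of a finite matrix that depends continuously on the gains [16, Ch. 3]. At $N=\infty$ the Lyapunov exponent is positive, so this radius exceeds one by Jensen's inequality. It therefore exceeds one for large $N$.

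If $\mathbb E\|e(k)\|^2$ were bounded for every initial condition, we would have
$$\mathbb E\|\hat e(k)\|^2\le\|\hat e(-1)\|^2+\sum_{s=0}^k\mathbb E\|e(s)\|^2=O(k).$$
This contradicts exponential growth. ∎

## V. Case Studies

### A. Communication at Every Second Step

Take $B=\mathbf e_1$, $R=1$ and
$$A=\begin{bmatrix}0&0&0\\1&0&0\\0&1&0\end{bmatrix},\quad Q=\begin{bmatrix}1&2&0\\2&9&-2\\0&-2&1\end{bmatrix},\quad Q_f=\begin{bmatrix}11&0&0\\0&10&-2\\0&-2&1\end{bmatrix}.$$
Both weights are positive definite. We have $Q_f=Q+A^{\rm T}Q_fA$ and $B^{\rm T}Q_fA=0$. Hence $P_N=Q_f$, $K_N=0$ and
$$F_N=\tfrac1{12}[\,3\ \ 9\ \ {-1}\,]\qquad(3\le N\le\infty).$$
For all these horizons, Theorem 1 gives consensus under i.i.d. deliveries with any positive probability.

Now let two agents exchange states exactly at the even times, and put $y=u_1-u_2$. For even $k$ we have $y(k+1)=y(k)$, and for even $k\ge4$,
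$$y(k)=-y(k-2)+\tfrac1{12}y(k-4).$$
One characteristic root is $-\frac12-\frac1{\sqrt3}\approx-1.077$. The initial difference $x_1(0)-x_2(0)=\mathbf e_2$ gives $y(0)=-3/4$ and $y(2)=3/4$, which excites this root. The agents diverge for every $N\ge3$. Tolerance of every sampling period, which [5] proves for single integrators, thus fails for general agents under Problem 1.

### B. A Two-State Markov Channel

Let $\gamma$ be a stationary irreducible two-state chain with $0<p<1$ and one-step correlation coefficient $\theta$. It is a renewal schedule with $\rho_j=p+(1-p)\theta^j$, so
$$\rho_1-\rho_2=(1-p)\theta(1-\theta).$$
The channel is safe when $\theta=0$. For every $\theta\ne0$, identity (7) fails already for $d_l\equiv2$. The construction then has $m=2$ and $L=3$, and Lemma 2 produces diverging agents with ten states and two inputs.

## VI. CONCLUSIONS

For identical unconstrained linear agents with common weights, infinite-horizon RHC with held neighbor states tolerates i.i.d. losses at any rate below one. Among shared periodic, renewal and ψ-mixing schedules, no other schedule works for all agents, and two stable agents suffice to show the failure. These agents depend on the schedule, and their growth rate may be small.

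Two cases are not settled here. For a general stationary ergodic schedule we have proved the necessary condition (7), but not that it implies independence. We have also not classified networks whose links follow different schedules with memory.
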